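\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,hyperref}
\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sqr}{\operatorname{sq}}
\newcommand{\ftar}{f_{\mathrm{tar}}}
\newcommand{\fcon}{f_{\mathrm{con}}}
\newcommand{\ftr}{\hat f_{\mathrm{tr}}}
\newcommand{\nte}{n_{\mathrm{te}}}
\newcommand{\Lgap}{L_{\mathrm{gap}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Power of\\ Classification Logit Two-sample Tests}
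\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier network trained on one part of two datasets provides a two-sample test on the remaining part, by comparing the averages of its logit.
Cheng and Cloninger proved that this test distinguishes sub-exponential densities, and that the network size and the estimation rate are governed by the intrinsic dimension when the densities lie on or near a manifold.
This paper gives a short, self-contained proof of their theorem and of the near-manifold integral approximation behind it.
The approximating network is a single maximum of penalized Taylor polynomials, so its Lipschitz constant stays bounded as the accuracy increases.
The near-manifold error and the estimation error are then both controlled by moving each point to a nearest point of a fixed set.
The proof uses no wavelet frame, partition of unity, projected density or covering of a function space.
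\end{abstract}

\section{Introduction}

A two-sample test decides from finitely many observations whether two distributions $p$ and $q$ on $\R^D$ coincide.
When $D$ is large, a practical approach is to train a neural network to separate the two datasets and to evaluate it on held-out samples \cite{LO}.
Cheng and Cloninger \cite{CC} proposed the difference of the averaged logits as the test statistic.
Their main theorem \cite[Theorem 5.6]{CC} shows that the statistic is asymptotically normal, and bounds its mean from below when $p\ne q$.
For data on or near a $d$-dimensional manifold $\M$, accuracy $\varepsilon$ requires $O(\varepsilon^{-d/2})$ network parameters, the dimension $D$ enters the count only through an additive term, and $n$ training samples leave an estimation error $\tilde O(n^{-1/(2+d)})$.

The proof in \cite{CC} has three long parts.
First, the target function is split by a partition of unity, and each piece is expanded in a wavelet frame and cut off in the normal directions by a dedicated sub-network.
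Second, integrals near $\M$ are compared, chart by chart, with integrals against a projected density on $\M$, which gives the integral approximation theorem \cite[Theorem 4.1]{CC}.
Third, the class of Lipschitz functions is covered, and a concentration argument is carried out in four cases.
Densities without manifold structure need, in addition, the approximation theorem of \cite{Y}.

The current paper proves both theorems by a shorter route. It has the following parts:

\begin{itemize}
\item
One formula, \eqref{eq:max} below, gives the approximating network for all the settings and every order of smoothness.
Each local Taylor polynomial is lowered until it lies below the target everywhere, and the network takes the maximum.
Nothing has to be glued, and the Lipschitz bound is immediate.
A linear projection read off from the atlas confines the dependence on $D$ to the first layer.

\item
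The near-manifold integral bound is obtained by integrating one pointwise inequality.

\item
One lemma, based on counting samples in finitely many cells, bounds the estimation error in all the settings.
\end{itemize}

Beyond calculus, the proof uses only the inequalities of Markov and Hoeffding and the central limit theorem (CLT).
Some conclusions improve along the way.
The general setting loses a factor $\log\frac1\varepsilon$ in the network size and gains an exponentially small failure probability, and the manifold settings allow any order of smoothness.
Our networks have depth $O(\log\frac1\varepsilon)$.
The two theorems bound the number of parameters and do not restrict the depth; we neither use nor reprove the auxiliary four-layer construction \cite[Theorem 4.2]{CC}.

\subsection{Related works}

{\bf Two-sample tests with networks and manifold data.}
Later guarantees cover kernel tests near a manifold \cite{CX}, network integral probability metrics on a manifold \cite{WCZLX}, and the training of classifier tests in the kernel regime \cite{KCC}.
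These concern other statistics or other hypotheses, and we know of no proof of the theorem of \cite{CC} simpler than the original one.
We keep from \cite{CC} the splitting into approximation, estimation and optimization errors, the inequality $T\ge 4L$, and the final use of the CLT.
The pointwise inequality \eqref{eq:nearest} also appears there, inside the integral comparison and in the treatment of the empirical loss.
Our observation is that it makes the integral comparison unnecessary.

{\bf Approximation with neural networks.}
Intrinsic approximation rates are usually proved by localizing, with a partition of unity \cite{SCC,CJLZ,SH} or with a grid and a memorization network \cite{NL}.
Lipschitz control then takes further estimates \cite{GKP,CC,BKL}.
We borrow the multiplication network of Yarotsky \cite{Y}, whose short proof is included, and the device of computing the monomials once for all local polynomials \cite{PV}.
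Linear dimension reduction in the first layer is used in \cite{SYZ,JSLH}, where it relies on the random projections of \cite{BW} and on extending the projected function.
Our projection is explicit and needs no extension theorem.

{\bf Maxima of minorants.}
Writing a Lipschitz function as a supremum of cones goes back to McShane \cite{McS}.
ReLU networks built from maxima of cones or of affine functions appear in \cite{BJK,Han}.
The closest construction to ours is that of Bal\'azs \cite{Bal}, who takes maxima over a net with a norm penalty for Lipschitz functions, and with a quadratic penalty for functions with Lipschitz gradient.
Formula \eqref{eq:max} carries this idea to any order, in a form that a ReLU network evaluates at constant cost per net point.

{\bf Uniform deviation over Lipschitz functions.}
Our estimation lemma is a one-scale version of Dudley's partition argument \cite{Dud}, combined with the usual proof of the Bretagnolle--Huber--Carol inequality.
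The same combination is used for generalization bounds in \cite{XM}. We add a term for the exponential tail.

\section{Logit test by a network classifier}\label{sec:setup}

\subsection{Preliminary: networks, training loss and test statistic}

A network is a feed-forward ReLU network with an affine output.
Its architecture $\Theta$ is the pattern of connections, its parameters are the weights of these connections and the biases, and $\F_\Theta$ is the set of functions it can compute.
The identities
\[
t=t_+-(-t)_+,\qquad |t|=t_++(-t)_+,\qquad \max\{a,b\}=\tfrac12(a+b+|a-b|)
\]
show that passing a value to the next layer, or taking an absolute value, costs $O(1)$ parameters.
By a binary tree, the maximum of $N$ values costs $O(N)$.
The norm $\|\cdot\|$ is Euclidean, and $\Lip$ is the Lipschitz constant on the whole space.
An $h$-net of a set $A$ is a subset of $A$ within distance $h$ of every point of $A$.

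The training set has $n$ samples from each of $p$ and $q$, with empirical measures $\hat p$ and $\hat q$.
Let $\ell(\xi)=\log\frac{2e^\xi}{1+e^\xi}$.
This function is concave and $1$-Lipschitz, with $\ell(0)=0$ and $\ell'(0)=\frac12$.
The population objective of a logit $f$ is
\[
L[f]=\frac12\left(\int \ell(f)\,dp+\int \ell(-f)\,dq\right),
\]
and $L_n[f]$ is the same expression with $\hat p,\hat q$.
Training seeks to maximize $L_n$ over a class $\F$ and returns $\ftr$.
On testing samples $X_j\sim p$ and $Y_j\sim q$, the statistic is
\[
\hat T=\frac1{\nte}\sum_{j=1}^{\nte}\big(\ftr(X_j)-\ftr(Y_j)\big),
\qquad
\E\hat T=T[\ftr],\qquad T[f]:=\int f\,d(p-q).
\]
All samples are independent, and statements on the law of $\hat T$ are conditional on the training.

\subsection{Settings of densities and assumptions}

Let $\M\subset\R^D$ be a compact smooth manifold without boundary, of dimension $d\ge1$.
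The three settings of \cite{CC} impose the following on both $X\sim p$ and $X\sim q$, for all $t>0$.

\begin{itemize}
\item (General) $\Pr[\|X\|>t]\le C_0e^{-t}$.
\item (On-manifold) The general condition holds, and $X\in\M$ almost surely.
\item (Near-manifold) The general condition holds, and for some $0<\sigma<1$,
\begin{equation}\label{eq:tail}
\Pr[\dist(X,\M)>t]\le c_1e^{-t/\sigma}.
\end{equation}
\end{itemize}

As in \cite{CC}, $C_0$ and $c_1$ count as absolute constants.
We put $\sigma=0$ in the first two settings.
We write $d'=D$ in the general setting and $d'=d$ in the other two.
The assumptions are those of \cite{CC}.

\begin{assump}\label{as:train}
Training returns $\ftr\in\F$ with $L_n[\ftr]\ge\sup_{f\in\F}L_n[f]-\Delta C$.
\end{assump}

\begin{assump}\label{as:tar}
If $p\ne q$, some smooth compactly supported $\ftar$ on $\R^D$ has $C:=L[\ftar]>0$.
\end{assump}

\begin{assump}\label{as:lip}
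$\F=\{f\in\F_\Theta:\Lip(f)\le L_\Theta\}$, where $L_\Theta$ does not change with the approximation accuracy.
\end{assump}

If Assumption \ref{as:train} holds only with high probability, its failure probability is added to the one below.
In \cite[Section 5]{CC} the class $\F$ is further restricted to functions with a zero in a set $\Omega_0$, and the target is also taken to have a zero there.
Here $\Omega_0$ is a fixed ball in the general setting and $\M$ otherwise.
We call this the \emph{anchored} variant, and prove the theorem both with and without it.

\subsection{Roadmap of analysis}

\begin{itemize}
\item[1.] Construct $\fcon\in\F$ with $L[\fcon]$ close to $L[\ftar]=C$ (Section \ref{sec:approx}).
\item[2.] Bound $|L_n[f]-L[f]|$ for all Lipschitz $f$ at once (Section \ref{subsec:conc}).
\item[3.] Conclude that $L[\ftr]$, and hence $\frac14T[\ftr]$, is not much below $C$ (Section \ref{subsec:power}).
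\end{itemize}

The proofs are collected in Section \ref{sec:proofs}.

\section{Network Approximation of Near-manifold Integrals}\label{sec:approx}

\subsection{Manifold atlas and the integral approximation result}

We use the atlas of \cite{CC}.
It covers $\M$ by sets $U_i=\M\cap B(a_i,\delta)$, $i=1,\dots,K$, where the balls are open and $a_i\in\M$.
The radius $\delta\le1$ is small enough that
\begin{equation}\label{eq:chart}
\|x-y\|\le 2\|\phi_i(x-y)\|,\qquad x,y\in U_i,
\end{equation}
where $\phi_i$ is the linear orthogonal projection onto the tangent space $T_{a_i}\M\cong\R^d$.
Thus $\phi_i$ maps $U_i$ diffeomorphically onto an open subset of $\R^d$, and we call the inverse $\psi_i$.
By compactness, we can fix $\lambda>0$ such that the balls $B(a_i,\delta-3\lambda)$ still cover $\M$.

A maximal $h$-separated subset is an $h$-net.
By comparing volumes, an $h$-separated subset of a ball of radius $R$ in $\R^k$ has at most $(1+2R/h)^k$ points.
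Applying this in each chart, with \eqref{eq:chart}, shows that
\begin{equation}\label{eq:net}
\M\text{ has an $h$-net of at most }K(5/h)^d\text{ points},\qquad 0<h\le1 .
\end{equation}

\begin{theorem}\label{thm:integral}
Let $r\ge1$ be an integer, and let $f:\R^D\to\R$ be Lipschitz with $f|_\M\in C^r(\M)$.
For every $0<\varepsilon<1$ there is a network $\fcon$ with $O_{f,\M}(\varepsilon^{-d/r})+O(KdD)$ parameters such that
\[
\|f-\fcon\|_{L^\infty(\M)}\le\varepsilon,\qquad \Lip(\fcon)\le L_{\M,f}.
\]
For every $p$ satisfying \eqref{eq:tail} and every $1$-Lipschitz $\Phi:\R\to\R$,
\begin{equation}\label{eq:integral}
\left|\int\Phi(\fcon)\,dp-\int\Phi(f)\,dp\right|\le\varepsilon+\big(L_{\M,f}+\Lip(f)\big)c_1\sigma .
\end{equation}
The constant in $O(KdD)$ is absolute.
The constant in $O_{f,\M}$ and the number $L_{\M,f}$ depend only on $r$, the atlas, and the derivatives of $f|_\M$ up to order $r$. They do not depend on $\varepsilon$ or $D$.
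\end{theorem}

The case $r=2$ gives \cite[Theorem 4.1]{CC}, with the atlas constants $C_1(\M)$ and $C_2(\M)$ of that statement lowered to $0$ and $1$.

\subsection{Function approximation by a maximum of minorants}

The network comes from the following proposition, which makes no reference to manifolds.

\begin{proposition}\label{prop:max}
Let $m,d,r\ge1$ be integers, $\beta\ge1$, $A\subset[-\beta,\beta]^m$ and $F:A\to\R$. Suppose that
\begin{itemize}
\item[(i)] for each $0<h\le1$, the set $A$ has an $h$-net of at most $\beta h^{-d}$ points;
\item[(ii)] for each $z\in A$ there is a polynomial $Q_z$ of degree less than $r$, with coefficients in $[-\beta,\beta]$, such that $|F(u)-Q_z(u)|\le\beta\|u-z\|^r$ for all $u\in A$.
\end{itemize}
Then for every $0<\varepsilon<1$ there is a network $G:\R^m\to\R$ with $O(\varepsilon^{-d/r})$ parameters, $\|F-G\|_{L^\infty(A)}\le\varepsilon$ and $\Lip(G)=O(1)$.
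The constants depend only on $m,d,r,\beta$.
\end{proposition}

Taking $A$ to be a cube covers the general setting.

\begin{corollary}\label{cor:general}
Let $f\in C^r(\R^D)$ have compact support.
For every $0<\varepsilon<1$ there is a network $\fcon$ with $O(\varepsilon^{-D/r})$ parameters, $\|f-\fcon\|_{L^\infty(\R^D)}\le\varepsilon$ and $\Lip(\fcon)=O(1)$.
The constants depend only on $D$, $r$, $\|f\|_{C^r}$ and the diameter of the support.
\end{corollary}

\subsection{Removing the ambient dimension}

Taking $A=\M$ would give the exponent $d/r$, but with constants depending on $D$.
To avoid this we project first.
Place the origin at $a_1$, and let $V$ be the linear span of the centers $a_i$ and the tangent spaces $T_{a_i}\M$.
Let $P$ be the orthogonal projection onto $V$.
Then $m:=\dim V\le K(d+1)$, and $\phi_i=\phi_iP$ for every $i$.

\begin{lemma}\label{lem:proj}
If $x,y\in\M$ and $\|Px-Py\|\le\lambda$, then $\|x-y\|\le2\|Px-Py\|$. In particular, $P$ is injective on $\M$.
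\end{lemma}

\section{Consistency of the Logit Test}\label{sec:consist}

\subsection{Concentration of $L_n$ over Lipschitz functions}\label{subsec:conc}

In each setting the distributions decay exponentially away from a compact set, either $\M$ or a large ball. One lemma therefore suffices.

\begin{lemma}\label{lem:conc}
Let $h,s,\gamma>0$ and $b\ge0$.
Let $\Omega\subset\R^D$ be a compact set with an $h$-net of at most $ns^2$ points, and suppose that $\Pr_{X\sim p}[\dist(X,\Omega)>t]\le be^{-t/\gamma}$ for all $t>0$.
Then with probability at least $1-2e^{-ns^2}$, every Lipschitz $g:\R^D\to\R$ satisfies
\[
\left|\int g\,d(\hat p-p)\right|\le\Lip(g)\big(2h+s\diam(\Omega)+3b\gamma+2\gamma s^2\big).
\]
\end{lemma}

\begin{proposition}\label{prop:conc}
Let $s_n=(\log n/n)^{1/(2+d')}$.
For large $n$, with probability at least $1-4e^{-ns_n^2}$, every Lipschitz $f$ satisfies $|L_n[f]-L[f]|\le\Lip(f)\,e_n$, where
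\[
e_n=\begin{cases}
O(s_n\log n) & \text{in the general setting,}\\
O_\M(s_n)+3c_1\sigma & \text{in the two manifold settings.}
\end{cases}
\]
In the general setting, if $p$ and $q$ are supported in a ball of radius $R\ge1$, one can take $e_n=O(Rs_n)$.
\end{proposition}

These are the rates of \cite[Proposition 5.5]{CC}, logarithmic factors included.

\subsection{Testing power and consistency}\label{subsec:power}

We can now state the main theorem.
It contains \cite[Theorem 5.6]{CC}, which takes $r=2$ in the manifold settings.

\begin{theorem}\label{thm:main}
Fix an integer $r\ge1$. In each of the three settings, under Assumptions \ref{as:train}--\ref{as:lip}, anchored or not, the following hold.

(1) Let $p\ne q$.
There is a constant $L_0$, independent of $\varepsilon,\sigma,n$, and for each $0<\varepsilon<1$ an architecture $\Theta$ whose number of parameters is
\[
O(\varepsilon^{-D/r})\quad\text{(general)},\qquad
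O_{\ftar,\M}(\varepsilon^{-d/r})+O(KdD)\quad\text{(on or near the manifold)},
\]
with the following property.
If $L_\Theta\ge L_0$ and $n$ is large, then with probability at least $1-4e^{-ns_n^2}$ over the training set,
\[
\tfrac14\E\hat T=\tfrac14T[\ftr]>C-\Lgap,
\]
where
\begin{align*}
\Lgap&:=\Delta C+\varepsilon+\big(L_\Theta+\Lip(\ftar)\big)c_1\sigma+2L_\Theta e_n\\
&\phantom{:}=\Delta C+\varepsilon+O(\sigma)+\tilde O(n^{-1/(2+d')}).
\end{align*}
In particular, $\E\hat T>0$ on this event when $\Lgap<C$.

(2) Whether or not $p=q$, as $\nte\to\infty$,
\[
\sqrt{\nte}\,(\hat T-\E\hat T)\to\mathcal N(0,\nu^2)\quad\text{in distribution},\qquad \nu\le2\sqrt{C_0}\,L_\Theta .
\]
If $p=q$, then $\E\hat T=0$.
\end{theorem}

Here $\tilde O$ hides powers of $\log n$.
The constants in the parameter counts, and $L_0$, are those of Corollary \ref{cor:general} or Theorem \ref{thm:integral} for $f=\ftar$.
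The condition $L_\Theta\ge L_0$ says that the regularization admits the constructed network, as the proof in \cite{CC} also requires.

Consistency follows. When $\E\hat T>0$, part (2) gives $\hat T\to\E\hat T$ in probability.
The power therefore tends to $1$ for any threshold tending to $0$, such as the level-$\alpha$ normal threshold of order $\nte^{-1/2}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:approx}}

We need one standard fact about networks. It comes from the construction in \cite{Y} and is proved in Appendix \ref{app:mono}.

\begin{lemma}\label{lem:mono}
For every integer $k\ge1$ there is a network on $\R^m$ with $O(k)$ parameters and outputs $v_\alpha$, indexed by the multi-indices $|\alpha|\le r$, such that $\Lip(v_\alpha)=O(1)$ and $|v_\alpha(u)-u^\alpha|=O(4^{-k})$ on $[-\beta,\beta]^m$.
The constants depend only on $m,r,\beta$.
\end{lemma}

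\begin{proof}[Proof of Proposition \ref{prop:max}]
Let $S$ be an $h$-net as in (i).
Put $\beta'=m^{r/2}\beta$, so that $\beta\|u-z\|^r\le\beta'\sum_j|u_j-z_j|^r$, and define
\begin{equation}\label{eq:max}
H(u)=\max_{z\in S}\Big\{Q_z(u)-\beta'\sum_{j=1}^m\big|(u_j-z_j)^r\big|\Big\}.
\end{equation}
Let $u\in A$.
By (ii), every term of the maximum is at most $F(u)$, and a term with $\|u-z\|\le h$ is at least $F(u)-2m\beta'h^r$.
Hence $|F-H|=O(h^r)$ on $A$.

The polynomials $Q_z$ and $(u_j-z_j)^r$ are linear combinations of the monomials $u^\alpha$, $|\alpha|\le r$, with coefficients $O(1)$.
Let $k$ be the least positive integer with $4^{-k}\le h^r$.
Define $G$ by replacing each $u^\alpha$ in \eqref{eq:max} with the output $v_\alpha(u)$ of Lemma \ref{lem:mono}.
Each term changes by $O(h^r)$ on $A$ and becomes $O(1)$-Lipschitz on $\R^m$.
Both bounds pass to the maximum, whatever the number of terms.
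Thus $|F-G|=O(h^r)$ on $A$ and $\Lip(G)=O(1)$.

The $v_\alpha$ are computed once, with $O(k)$ parameters.
Each term then costs $O(1)$, and the maximum costs $O(|S|)$.
As $k=O(1+\log\frac1h)$, the total is $O(h^{-d})$.
Take $h$ to be a small constant times $\varepsilon^{1/r}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
After a translation, $f$ is supported in a cube $A=[-a,a]^D$, where $a$ is the diameter of the support.
Take $m=d=D$ and $F=f|_A$.
A grid gives (i) and Taylor's theorem gives (ii), so Proposition \ref{prop:max} provides $G$.
Let $\kappa$ clip every coordinate to $[-a,a]$ by $t\mapsto\frac12(|t+a|-|t-a|)$; this is a $1$-Lipschitz network.
Since $f$ vanishes outside the interior of $A$, we have $f=f\circ\kappa$.
So $\fcon=G\circ\kappa$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
By symmetry, assume $\dist(y,V)\le\dist(x,V)$.
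Choose $i$ with $\|x-a_i\|<\delta-3\lambda$.
The point $y'=y+P(x-y)$ has the same projection onto $V$ as $x$, and is no farther from $V$.
Since $a_i\in V$, Pythagoras' theorem gives $\|y'-a_i\|\le\|x-a_i\|$.
As $\|y-y'\|\le\lambda$, both $x$ and $y$ lie in $U_i$.
Now \eqref{eq:chart} gives $\|x-y\|\le2\|\phi_iP(x-y)\|\le2\|Px-Py\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integral}]
Identify $V$ isometrically with $\R^m$, and let $A=P(\M)$, which lies within distance $\diam(\M)$ of the origin.
By Lemma \ref{lem:proj}, $F(Px):=f(x)$ for $x\in\M$ defines a function on $A$.
Projecting the nets \eqref{eq:net} gives condition (i) of Proposition \ref{prop:max}.

For (ii), let $W_i=\M\cap\bar B(a_i,\delta-\lambda)$, a compact subset of $U_i$.
Multiplying $f\circ\psi_i$ by a fixed smooth cutoff gives a compactly supported $f_i\in C^r(\R^d)$ with $f=f_i\circ\phi_i$ on $W_i$.
Given $z=Py$ with $y\in\M$, choose $i$ with $\|y-a_i\|<\delta-3\lambda$.
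Let $Q_z$ be the Taylor polynomial of $f_i$ of degree $r-1$ at $\phi_iz$, composed with $\phi_i|_V$.
Its coefficients are $O(1)$.
For $u=Px$ with $x\in\M$, there are two cases.
\begin{itemize}
\item If $\|u-z\|\le\lambda$, then $\|x-y\|\le2\lambda$ by Lemma \ref{lem:proj}.
So $x\in W_i$ and $F(u)=f_i(\phi_iu)$, and Taylor's theorem gives $|F(u)-Q_z(u)|=O(\|u-z\|^r)$.
\item If $\|u-z\|>\lambda$, the same bound holds because $F$ and $Q_z$ are $O(1)$ on $A$.
\end{itemize}
Thus (i) and (ii) hold with $\beta$ depending only on $r,d,K,\lambda$, $\max_i\|f_i\|_{C^r}$ and $\diam(\M)\le2\delta+\max_{i,j}\|a_i-a_j\|$.
Let $G$ be the resulting network and put $\fcon=G\circ P$.
The projection, including the shift of the origin, costs $O(mD)=O(KdD)$ parameters and does not increase the Lipschitz constant.
This proves the first assertion.

For \eqref{eq:integral}, let $g=f-\fcon$. Comparing $x\in\R^D$ with a nearest point of $\M$ gives
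\begin{equation}\label{eq:nearest}
|\Phi(f(x))-\Phi(\fcon(x))|\le|g(x)|\le\|g\|_{L^\infty(\M)}+\Lip(g)\dist(x,\M).
\end{equation}
Integrate against $p$, and use $\int\dist(x,\M)\,dp\le\int_0^\infty c_1e^{-t/\sigma}dt=c_1\sigma$.
\end{proof}

\subsection{Proofs in Section \ref{sec:consist}}

\subsubsection{Estimation error}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\rho=\dist(\cdot,\Omega)$. Integrating the tail bound gives $\int\rho\,dp\le b\gamma$ and
\[
\int e^{\rho/(2\gamma)}dp\le1+\int_0^\infty\frac{e^{t/(2\gamma)}}{2\gamma}\,be^{-t/\gamma}dt=1+b\le e^b .
\]
Apply Markov's inequality to the product of $e^{\rho/(2\gamma)}$ over the $n$ samples. Except with probability $e^{-ns^2}$,
\begin{equation}\label{eq:event1}
\int\rho\,d\hat p\le2\gamma(b+s^2).
\end{equation}
Let $S$ be the net, and let $\pi:\R^D\to S$ be the nearest-point map, with ties broken by a fixed order.
Hoeffding's inequality \cite{Hoe} states that $\Pr[\hat p(E)-p(E)>s]\le e^{-2ns^2}$ for each Borel set $E$.
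So except with probability $2^{|S|}e^{-2ns^2}\le e^{-ns^2}$,
\begin{equation}\label{eq:event2}
(\hat p-p)(\pi^{-1}S')\le s\qquad\text{for all }S'\subset S.
\end{equation}

Suppose that \eqref{eq:event1} and \eqref{eq:event2} hold, and let $\Lip(g)\le1$.
After adding a constant, $0\le g\le\diam(\Omega)$ on $S$.
Keeping only the cells $\pi^{-1}(z)$ to which $\hat p$ gives more mass than $p$, we get $\int g\circ\pi\,d(\hat p-p)\le s\diam(\Omega)$ from \eqref{eq:event2}.
Also $|g-g\circ\pi|\le h+\rho$. Therefore
\[
\int g\,d(\hat p-p)\le s\diam(\Omega)+\int(h+\rho)\,d(\hat p+p)\le s\diam(\Omega)+2h+3b\gamma+2\gamma s^2 .
\]
The same applies to $-g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Apply Lemma \ref{lem:conc} to $p$ with $g=\ell(f)$ and to $q$ with $g=\ell(-f)$; both functions have Lipschitz constant at most $\Lip(f)$.
Use $s=s_n$ and the following values.
\begin{center}
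\begin{tabular}{l|cccc}
\hline
Setting & $\Omega$ & $h$ & $b$ & $\gamma$\\
\hline
General & $\bar B(0,\log n)$ & $3s\log n$ & $C_0/n$ & $1$\\
Support in a ball of radius $R$ & that closed ball & $3sR$ & $0$ & $1$\\
On-manifold & $\M$ & $5K^{1/d}s$ & $0$ & $1$\\
Near-manifold & $\M$ & $5K^{1/d}s$ & $c_1$ & $\sigma$\\
\hline
\end{tabular}
\end{center}
Take $n\ge3$ so large that $s\le\frac13$, and that $h\le1$ in the last two rows.
By the volume bound for balls and by \eqref{eq:net}, $\Omega$ then has an $h$-net of at most $s^{-d'}=ns^2/\log n\le ns^2$ points.
In each row the bound of the lemma is the stated $e_n$.
\end{proof}

\subsubsection{Testing power}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) Approximate $\ftar$ to accuracy $\varepsilon/3$, by Corollary \ref{cor:general} in the general setting and by Theorem \ref{thm:integral} otherwise.
Let $\Theta$ be the architecture of the resulting $\fcon$, and $L_0$ the bound on its Lipschitz constant.
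The uniform bound in the first two settings, and \eqref{eq:integral} with $\Phi(\xi)=\ell(\pm\xi)$ in the third, give
\[
L[\fcon]\ge C-\varepsilon/3-\big(L_\Theta+\Lip(\ftar)\big)c_1\sigma .
\]
In the anchored variant, let $x_0\in\Omega_0$ be a zero of $\ftar$, and subtract $\fcon(x_0)$ from the output bias.
This changes $L[\fcon]$ by at most $|\fcon(x_0)|\le\varepsilon/3$.
In either variant we now have $\fcon\in\F$.
On the event of Proposition \ref{prop:conc}, Assumption \ref{as:train} gives
\[
L[\ftr]\ge L_n[\ftr]-L_\Theta e_n\ge L_n[\fcon]-\Delta C-L_\Theta e_n\ge L[\fcon]-\Delta C-2L_\Theta e_n>C-\Lgap .
\]
Finally, $\ell(\xi)\le\xi/2$ by concavity, so $L[\ftr]\le\frac14T[\ftr]$.

(2) Given the training, $\hat T$ is an average of i.i.d.\ variables with mean $T[\ftr]$, which is $0$ if $p=q$, and variance $\nu^2=\Var_p(\ftr)+\Var_q(\ftr)$.
For $X\sim p$ or $X\sim q$,
\[
\Var\big(\ftr(X)\big)\le\E\big(\ftr(X)-\ftr(0)\big)^2\le L_\Theta^2\,\E\|X\|^2\le L_\Theta^2\int_0^\infty2t\,C_0e^{-t}dt=2C_0L_\Theta^2 .
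\]
So $\nu^2\le4C_0L_\Theta^2$, and the CLT completes the proof.
\end{proof}

\section{Conclusion and discussion}

The power guarantee for the logit test rests on having an accurate network whose Lipschitz constant does not grow with the accuracy.
A maximum of lowered Taylor polynomials has this property by construction.
Once it is available, neither the passage off the manifold nor the passage to finite samples needs local coordinates.

As in \cite{CC}, the optimization error $\Delta C$ is assumed small and is not analyzed.
We have also kept the estimation exponent $1/(2+d')$ of that paper; partitions at several scales \cite{Dud} can improve it, at the cost of a longer argument.
The maximum in \eqref{eq:max} and the monomial network both use logarithmic depth, and it would be of interest to find an equally short construction of fixed depth.

\appendix

\section{Proof of the technical lemma}\label{app:mono}

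\begin{proof}[Proof of Lemma \ref{lem:mono}]
By rescaling, assume $\beta=1$.
The tent map $g(t)=1-|2t-1|$ is $2$-Lipschitz and maps $[0,1]$ to itself.
The function $w(t)=t(1-t)$ satisfies $4w=g(2-g)=g+w\circ g$.
Iterating this identity, with $g^{\circ j}$ the $j$-fold composition, gives
\[
\sqr(t):=t-\sum_{j=1}^k4^{-j}g^{\circ j}(t)=t^2+4^{-k}w\big(g^{\circ k}(t)\big).
\]
On $[0,1]$, therefore, $0\le\sqr(t)-t^2\le4^{-k}$ and $0\le\sqr(t)\le t$, and $\sqr$ has Lipschitz constant at most $1+\sum_j2^{-j}\le2$.
A network that carries $g^{\circ j}(t)$ and the running sum computes $\sqr$ with $O(k)$ parameters.
It follows that
\[
a\odot b:=\sqr\big(|a+b|/2\big)-\sqr\big(|a-b|/2\big)
\]
maps $[-1,1]^2$ into $[-1,1]$, differs from $ab$ by at most $4^{-k}$, and is $2$-Lipschitz in each variable.

Put $v_0=1$.
For $\alpha\ne0$, obtain $v_\alpha$ by clipping each coordinate of $u$ to $[-1,1]$ and multiplying the factors of $u^\alpha$ one at a time with $\odot$.
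Each multiplication adds at most $4^{-k}$ to the error on $[-1,1]^m$, and turns a Lipschitz bound $\Lambda\ge1$ into $2\Lambda+2\le4\Lambda$.
So the error is at most $r4^{-k}$, and $\Lip(v_\alpha)\le4^r$ on $\R^m$.
There are $O(1)$ multiplications, and $O(1)$ values are carried through $O(k)$ layers, so the network has $O(k)$ parameters.
\end{proof}

\end{document}
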